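\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ve}{\varepsilon}

\title{{\bf A Curve-Shortening Homotopy Algorithm For Approximate Solution Of Random Nonmonotone Complementarity Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider complementarity problems and nonlinear systems in $\R^n$ whose map is the sum of a known, uniformly continuous coordinatewise map and a Gaussian field with an entire covariance of dot-product type. No monotonicity is assumed. We prove that a standard boundary condition for the convergence of homotopy methods also makes these problems easy to solve approximately. For every fixed $K$, a homotopy algorithm reaches mean square residual $C/K$ with probability tending to one as $n\to\infty$. It uses $K$ values of the field, at most $K$ products with its transposed Jacobian, $O(n)$ further operations, and a finite table that does not depend on $n$ or on the sample. The constant $C$ is explicit. On a bounded box no boundary condition is needed, however strong the field is. In particular, random linear complementarity problems of Lotka--Volterra type with large enough mean competition are solved to any fixed accuracy in $O(n^2)$ operations. For independent interactions of strength above $\sqrt2$, every method that uses only values of the map needs a number of them proportional to $n$.
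\end{abstract}

\section{Introduction}

For a map $f:\R^n\to\R^n$, the NCP (Nonlinear Complementarity Problem) asks for a vector $x$ with
\begin{equation}\label{ncp}
x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.
\end{equation}
This is the case $D=[0,\infty)$ of the MCP (Mixed Complementarity Problem)
\begin{equation}\label{mcp}
x\in D^n,\qquad 0\in f(x)+N(x),
\end{equation}
where $D$ is a closed interval containing $0$ and $N(x)$ is the normal cone of $D^n$ at $x$. The case $D=\R$ is the system $f(x)=0$.

Chow, Mallet-Paret and Yorke \cite{CMY} introduced probability-one homotopies, and Billups and Watson \cite{BW} applied them to the MCP by smoothing. Jong and Kim \cite{JK} combined the Newton homotopy with the fixed point homotopy. They studied convergence when $(x-\tilde x)^Tf(x)\ge0$ far from a point $\tilde x$, and when $f$ is monotone at large distances. Their aim was to solve problems whose oscillations defeat merit functions. Such convergence theorems do not bound the work, and no good bound holds in the worst case. Hirsch, Papadimitriou and Vavasis \cite{HPV} proved exponential lower bounds for Brouwer fixed points. Rubinstein \cite{R} showed that the problem stays hard when a small constant mean square residual is accepted. Efficient methods exist when the problem has a Minty solution: Dang and Lan \cite{DL} obtained a dimension-free rate, and Anagnostides et al.\ \cite{AFSZ} a polynomial-time algorithm.

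It remains to ask whether a typical large oscillating problem is hard. Fyodorov and Khoruzhenko \cite{FK} showed that a multiple of the identity plus a strong Gaussian field has exponentially many zeros on average. The equilibria of a random Lotka--Volterra system solve a random LCP (Linear Complementarity Problem). Gueddari, Hachem and Najim \cite{GHN} analysed this LCP by message passing in the range where it is monotone. For stronger interactions, calculations from physics predict instability \cite{Bu} and exponentially many solutions \cite{RRBBT}. Montanari and Subag \cite{MS1,MS2} studied algorithms for Gaussian equations on a sphere, with no coordinatewise constraints. They found a range in which solutions exist but no algorithm with Lipschitz dependence on the data approximates them. We know of no earlier polynomial-time result for complementarity problems with a strong field that is neither monotone nor a gradient.

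In this paper, we show that there is no hard range of this kind when a solution exists because of the boundary condition. We treat the maps
\begin{equation}\label{model}
f_i(x)=a_1\varphi(x_i)+a_0-g_i(x),\qquad i=1,\dots,n.
\end{equation}
Here $\varphi$ is uniformly continuous, $a_0$ and $a_1$ are continuous functions of the mean and the mean square of $x$, and $g$ is a Gaussian field with the covariance \eqref{cov}. Suppose that $D$ is bounded, or that with high probability $x^Tf(x)\ge0$ on the part of $D^n$ in a spherical shell whose radii are fixed multiples of $\sqrt n$. Theorem \ref{main} gives, for each fixed $K$, an algorithm with $K$ first-order evaluations of $g$ whose output $x\in D^n$ satisfies
$$\min_{\nu\in N(x)}\ \frac1n\sum_{i=1}^n\big(f_i(x)+\nu_i\big)^2\le\frac CK$$
with probability tending to one as $n\to\infty$. This is the rate of \cite{DL}, obtained without a Minty solution.

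We use two known ideas. The first is to build a solution from orthogonal increments whose coordinates follow a diffusion. It was developed for spin glasses by Subag \cite{S}, Montanari \cite{M} and El Alaoui, Montanari and Sellke \cite{EMS}, and for perceptron problems in \cite{ES,MZ}. It is analysed by Gaussian conditioning, as in Bolthausen \cite{Bo}. The second is the stochastic representation of motion by curvature, due to Buckdahn, Cardaliaguet and Quincampoix \cite{BCQ} and Soner and Touzi \cite{ST}. The new step is to smooth the graph of the coordinatewise map by that motion. The error made in one stage is then cancelled in the next, provided that a system of $3K+3$ scalar equations holds. Brouwer's theorem is applied to this small system instead of the problem in $\R^n$, and a monotone quantity gives the rate $1/K$.

\section{Homotopy method for nonlinear system}

We use the normalized notation
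$$\ip xy=\frac{x^Ty}n,\qquad \|x\|^2=\ip xx,\qquad m(x)=\ip x\one,\qquad \one=(1,\dots,1)^T.$$
Functions of one variable act on vectors coordinatewise. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$, all other parameters being fixed''. A term $o(1)$ tends to zero in probability, in the norm $\|\cdot\|$ if it is a vector.

\subsection{Homotopy map}

Let $\mathcal H$ be the set of smooth functions on $\R$ whose derivatives of every positive order are bounded. Our homotopy rests on the following theorem about the curve-shortening flow of a graph.

\begin{thm}\label{EH}\emph{(\cite{EH})} For every $H\in\mathcal H$, the problem
$$V_s=\frac{V_{tt}}{1+V_t^2},\qquad V(0,t)=H(t)$$
has a smooth solution for all $s\ge0$. Each derivative $\partial_t^jV$ with $j\ge1$ is bounded in terms of the bounds on the derivatives of $H$.
\end{thm}

This solution is unique by the maximum principle, since the difference of two such solutions solves a linear parabolic equation with bounded coefficients and is bounded on finite time intervals. The random part of the problem is described by the next assumption.

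\medskip
\textbf{Assumption 1.} For each $n$, the map $g:\R^n\to\R^n$ is a smooth centered Gaussian field with
\begin{equation}\label{cov}
\E\,g(x)g(y)^T=\xi(\ip xy)\,I+\omega(\ip xy)\,\frac{yx^T}n .
\end{equation}
The real entire functions $\xi$ and $\omega$ do not depend on $n$. The function $\xi$ is nonconstant and has nonnegative Taylor coefficients.

\begin{rem}
The components of $g$ are independent if $\omega=0$, and gradient fields have $\omega=\xi'$. Intermediate fields appear in \cite{F}. The function $\xi$ is convex and strictly increasing on $[0,\infty)$. An equivalent form of \eqref{cov} is
\begin{equation}\label{cov2}
\tfrac1n\E\big[u^Tg(x)\,v^Tg(y)\big]=\ip uv\,\xi(\ip xy)+\ip uy\ip vx\,\omega(\ip xy).
\end{equation}
\end{rem}

\begin{lem}\label{lip}
For every $R>0$ there is $L_R$ such that w.h.p.\ $\|g(x)\|\le L_R$ and $\|g(x)-g(y)\|\le L_R\|x-y\|$ whenever $\|x\|,\|y\|\le R$.
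\end{lem}
\begin{proof}
Consider the Gaussian process $\sqrt n\,\ip u{g'(x)v}$ on the set where $\|x\|\le R$ and $\|u\|,\|v\|\le1$. By \eqref{cov2}, this process and its derivatives in unit directions have variances bounded independently of $n$. The $\ve$-covering number of the set in the canonical metric is therefore at most $(C/\ve)^{3n}$. By Dudley's inequality and Gaussian concentration \cite{V}, the supremum is $O(\sqrt n)$ w.h.p. This bounds $g'$ on the ball. Finally, $\|g(0)\|^2=\xi(0)+o(1)$.
\end{proof}

We want to solve $H_K(x)=g(x)$ for a given $H_K\in\mathcal H$. Choose parameters
$$\delta_k\ge0,\qquad c_k>0,\qquad b_k\in\R\qquad(k=0,\dots,K-1).$$
For $k=K-1,\dots,0$ in turn, solve
\begin{equation}\label{pde}
U_s=\frac{U_{tt}}{2\big(c_k+(U_t-b_k)^2\big)},\qquad U(0,\cdot)=H_{k+1},
\end{equation}
and put $H_k=U(\delta_k,\cdot)$. The substitution $U(s,t)=b_kt+V(s/2,\sqrt{c_k}\,t)$ reduces \eqref{pde} to Theorem \ref{EH}, so $H_k\in\mathcal H$. Our homotopy is the sequence of maps
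$$\rho_k(x)=H_k(x)-g(x),\qquad k=0,\dots,K.$$

Each coordinate will follow a scalar process. Let $X_0=m$ be a constant. In stage $k$, take new independent Brownian motions $B,B'$ on $[0,1]$ and the solution $U$ of \eqref{pde}. Solve
\begin{equation}\label{sde}
dX=\sqrt{\delta_k}\,\frac{w\,dB+\sqrt{c_k}\,dB'}{c_k+w^2},\qquad w=U_t\big(\delta_k(1-s),X(s)\big)-b_k,
\end{equation}
from $X(0)=X_k$, and put $X_{k+1}=X(1)$. The coefficients are bounded and Lipschitz. Define the random variables
\begin{equation}\label{P}
\begin{gathered}
\Delta_k=X_{k+1}-X_k,\qquad\eta_k=B(1),\qquad\zeta_k=B'(1),\\
P_k=\sqrt{\delta_k}\int_0^1\frac{-c_k\,dB+\sqrt{c_k}\,w\,dB'}{c_k+w^2},
\end{gathered}
\end{equation}
and the numbers
$$q_k=\E X_k^2,\qquad d_k=\E\Delta_k^2,\qquad\theta_k=\E\int_0^1\frac{ds}{c_k+w^2},\qquad\beta_k=\E\int_0^1\frac{w\,ds}{c_k+w^2}.$$
Note that $0<\theta_k\le1/c_k$ and $|\beta_k|\le1/(2\sqrt{c_k})$.

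\begin{rem}
Formally, the step \eqref{sde} minimizes
$$(w\,dX-\sqrt{\delta_k}\,dB)^2+(\sqrt{c_k}\,dX-\sqrt{\delta_k}\,dB')^2.$$
It blends a Newton step with a pull toward a random point. The weight $c_k$ is analogous to the matrix that joins the Newton and fixed point terms in \cite{JK}.
\end{rem}

\begin{lem}\label{scalar}
The variables $1,\Delta_0,\dots,\Delta_{K-1},P_0,\dots,P_{K-1}$ are pairwise orthogonal, and
\begin{gather}
H_K(X_K)=H_0(m)+\sum_{k=0}^{K-1}\big(b_k\Delta_k+\sqrt{\delta_k}\,\eta_k+P_k\big),\label{HK}\\
q_{k+1}-q_k=d_k=\delta_k\theta_k,\qquad\E P_k^2=c_kd_k\le\delta_k,\label{var}\\
\E\,\eta_kX_K=\sqrt{\delta_k}\,\beta_k,\qquad\E\,\zeta_kX_K=\sqrt{c_k\delta_k}\,\theta_k.\label{corr}
\end{gather}
The numbers $H_0(m),q_k,\theta_k,\beta_k$ depend continuously on $m$, on the parameters and on $H_K$, if $H_K$ varies locally uniformly with uniformly bounded derivatives.
\end{lem}
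\begin{proof}
The quadratic variation of $X$ has density $\delta_k/(c_k+w^2)$. By It\^o's formula and \eqref{pde}, the process $Y=U(\delta_k(1-s),X(s))$ has no drift. Hence $dY=(b_k+w)\,dX$. By \eqref{sde} and \eqref{P}, $\int_0^1w\,dX=\sqrt{\delta_k}\,\eta_k+P_k$. Summing over the stages gives \eqref{HK}.

Stochastic integrals from different stages are orthogonal. Within one stage, the covariation of $\Delta_k$ and $P_k$ has the numerator $-c_kw+c_kw=0$. The It\^o isometry gives \eqref{var} and \eqref{corr}.

Suppose that the data converge. By Theorem \ref{EH}, the Arzel\`a--Ascoli theorem and uniqueness, the solutions of \eqref{pde} converge locally uniformly with their derivatives. The coefficients of \eqref{sde} then converge locally uniformly, and they are uniformly bounded and Lipschitz. By Gronwall's inequality $X(s)$ converges in $L^2$, which proves the last statement.
\end{proof}

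\subsection{Tracking the homotopy}

\begin{defn}
An \emph{evaluation} returns $g(x)$ and $g'(x)^Tp$ for chosen $x,p\in\R^n$. A \emph{$K$-step algorithm} makes at most $K$ evaluations. It also makes $O(n)$ real arithmetic operations, comparisons, square roots and draws of standard normal variables, and it may use a finite table of real constants. The table and the constant in $O(n)$ may depend on $K$, on the accuracy and on the functions defining the problem. They do not depend on $n$ or on the sample of $g$.
\end{defn}

The tracking procedure extracts the endpoints of $B$ and $B'$ from the field. We use the conventions $\xi(q_{-1})=\omega(q_{-1})=0$ and $g(x^{-1})=0$. Suppose that the parameters satisfy
\begin{equation}\label{match}
\delta_k=\xi(q_k)-\xi(q_{k-1}),\qquad k=0,\dots,K-1,
\end{equation}
and define $\delta_K$ by the same formula. If $\delta_0=0$, then $m=0$, $g(0)=0$ and every $\delta_k$ vanishes. In that case the procedure returns $X^K=0$. Otherwise all $\delta_k$ and $d_k$ are positive.

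Vectors carry superscripts. Let $n>2K+1$ and start from $x^0=X^0=m\one$. For $k=0,\dots,K-1$ do the following.

\medskip
\emph{Step 1.} Let $Q_k$ be the orthogonal projector onto the span of $x^0,\dots,x^k$ and $p^1,\dots,p^k$. Compute
$$y^k=(I-Q_k)\big(g(x^k)-g(x^{k-1})\big),\qquad z^k=(I-Q_k)\,g'(x^k)^Tp^k.$$
Draw new standard Gaussian vectors $\gamma,\gamma'$ and put
$$\eta^k=\delta_k^{-1/2}y^k+Q_k\gamma,\qquad\zeta^k=\xi'(q_k)^{-1/2}z^k+Q_k\gamma'.$$
For $k=0$, omit $z^0$ and put $\zeta^0=\gamma'$.

\emph{Step 2.} For each $i$, use independent Brownian bridges to draw $B,B'$ with endpoints $\eta^k_i,\zeta^k_i$. Run stage $k$ from $X^k_i$. This gives $X^{k+1}_i$ and $P^k_i$.

\emph{Step 3.} Apply Gram--Schmidt orthogonalization to $X^{k+1}-X^k$ and then to $P^k$, against the range of $Q_k$ and each other. Scale the results to norms $\sqrt{d_k}$ and $1$, and call them $x^{k+1}-x^k$ and $p^{k+1}$. If a result is zero, use any direction with the required orthogonality.

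\medskip
The output is $X^K$. Step 3 ensures that
\begin{equation}\label{orth}
\ip{x^j}{x^k}=q_{\min(j,k)},\qquad\ip{x^j}{p^k}=0,\qquad\ip{p^j}{p^k}=1_{j=k}.
\end{equation}
For the analysis, define $y^K$ and $\eta^K$ as in Step 1. Let $\xi[a,b]$ be the divided difference of $\xi$, with $\xi[a,a]=\xi'(a)$, and put
\begin{equation}\label{ctilde}
\tilde c_k=c_{k+1}\,\theta_{k+1}^2\,\xi'(q_{k+1})\,\xi[q_k,q_{k+1}],\qquad k=0,\dots,K-2.
\end{equation}

\begin{lem}\label{expand}
Suppose that Assumption 1 and \eqref{match} hold, with $\delta_0>0$. Then the $n$ coordinates of the family $(X^k,P^k,\eta^k,\zeta^k)_k$ are independent copies of $(X_k,P_k,\eta_k,\zeta_k)_k$, where $\eta_K$ is one more independent standard normal variable. Moreover,
\begin{equation}\label{gK}
\begin{split}
g(X^K)={}&\sum_{k=0}^K\sqrt{\delta_k}\,\eta^k+\sum_{k=0}^{K-2}\sqrt{\tilde c_k/c_k}\;P^k\\
&+\sum_{k=0}^{K-1}\beta_k\big(\omega(q_k)X^k-\omega(q_{k-1})X^{k-1}\big)+o(1).
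\end{split}
\end{equation}
\end{lem}
\begin{proof}
The procedure uses $g$ only through the vectors $y^k$ and $z^k$. Each is a linear function of $g$, chosen from earlier observations and independent randomness. The conditional law of $g$ given the history can therefore be computed as if the vectors $x^j,p^j$ chosen so far were deterministic.

Let $j\le k$, $Q_ku=0$ and $Q_jv=0$. Then $u$ is orthogonal to $x^0,\dots,x^k$ and $p^1,\dots,p^k$. From \eqref{cov2}, its derivatives and \eqref{orth} we get
\begin{gather*}
\E[u^Ty^k\,v^Ty^j]=1_{j=k}\,\delta_k\,u^Tv,\qquad\E[u^Tz^k\,v^Tz^j]=1_{j=k}\,\xi'(q_k)\,u^Tv,\\
\E[u^Ty^k\,v^Tz^j]=\E[u^Tz^k\,v^Ty^j]=0.
\end{gather*}
Given the past, $y^k$ and $z^k$ are thus independent centered Gaussian vectors, with covariances $\delta_k(I-Q_k)$ and $\xi'(q_k)(I-Q_k)$. So $\eta^k$ and $\zeta^k$ are independent standard Gaussian vectors, independent of the past. This proves the first statement.

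By Lemma \ref{scalar} and the law of large numbers, the vectors entering Step 3 are asymptotically orthogonal and have nonzero limiting norms. Also $Q_k$ has rank at most $2K+1$. Hence
\begin{equation}\label{close}
\begin{gathered}
x^k=X^k+o(1),\qquad p^{k+1}=(c_kd_k)^{-1/2}P^k+o(1),\\
y^k=\sqrt{\delta_k}\,\eta^k+o(1),\qquad z^k=\sqrt{\xi'(q_k)}\,\zeta^k+o(1).
\end{gathered}
\end{equation}

We now regress $g(x^K)$ on the observations. For $Q_ku=0$, the covariance \eqref{cov} gives
\begin{align*}
\E[g(x^K)\,u^Ty^k]&=\delta_ku+\ip{x^K}u\big(\omega(q_k)x^k-\omega(q_{k-1})x^{k-1}\big),\\
\E[g(x^K)\,u^Tz^k]&=\xi'(q_k)\ip{x^K}u\,p^k.
\end{align*}
The observations are uncorrelated. So the conditional mean of $g(x^K)$, given the history and $y^K$, equals
\begin{equation}\label{mean}
\sum_{k=0}^K\Big(y^k+\frac{\ip{x^K}{y^k}}{\delta_k}\big(\omega(q_k)x^k-\omega(q_{k-1})x^{k-1}\big)\Big)+\sum_{k=1}^{K-1}\ip{x^K}{z^k}\,p^k.
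\end{equation}
The vector $(I-Q_K)g(x^K)=(I-Q_K)\sum_ky^k$ is known. The difference between $g(x^K)$ and \eqref{mean} therefore lies in the range of $Q_K$. Its conditional covariance is dominated by \eqref{cov} at $x=y=x^K$, which has bounded operator norm. So this difference is $o(1)$.

Finally $\ip{x^K}{y^K}=0$, and for $k<K$ the relations \eqref{corr} and \eqref{close} give
$$\ip{x^K}{y^k}=\delta_k\beta_k+o(1),\qquad\ip{x^K}{z^k}=\theta_k\sqrt{\xi'(q_k)c_k\delta_k}+o(1).$$
The last limit equals $\sqrt{\tilde c_{k-1}d_{k-1}}$, because $\delta_k=\xi[q_{k-1},q_k]\,d_{k-1}$. Substitute these limits and \eqref{close} into \eqref{mean}. Since $g(X^K)=g(x^K)+o(1)$ by Lemma \ref{lip}, we obtain \eqref{gK}.
\end{proof}

\subsection{Global convergence}

We now choose the parameters so that \eqref{HK} and \eqref{gK} almost agree. A fixed point term $\lambda x$ keeps the output in a prescribed ball. We also allow the scalar function to depend on the mean and mean square of the output.

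\begin{thm}\label{system}
Suppose that Assumption 1 holds and $q^*>0$. For $|m|\le\sqrt{q^*}+1$ and $0\le q\le q^*$, let $H^{m,q}\in\mathcal H$ be jointly continuous in $(t,m,q)$, with derivative bounds uniform in $(m,q)$. Suppose that, for some $C_0\ge0$,
\begin{equation}\label{onesided}
tH^{m,q}(t)\ge-C_0(1+t^2).
\end{equation}
Then there is $\lambda_0$, depending only on $C_0,q^*,\xi,\omega$, with the following property. For every $K\ge1$ and $\ve>0$ there are numbers $m,q,\lambda$ with
$$m^2\le q\le q^*,\qquad0\le\lambda\le\lambda_0,\qquad\lambda(q^*-q)=0,$$
and a $K$-step algorithm whose output $X$ satisfies w.h.p.\ $|m(X)-m|\le\ve$, $\big|\|X\|^2-q\big|\le\ve$ and
\begin{equation}\label{rate}
\|H^{m,q}(X)+\lambda X-g(X)\|^2\le\frac2K\sqrt{q^*\xi(q^*)\xi'(q^*)}+\ve.
\end{equation}
\end{thm}
\begin{proof}
1) We first construct a self-map of the parameter set. Let $L$ be the constant of Lemma \ref{lip} for the radius $\sqrt{q^*}+1$. Put
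\begin{gather*}
C_1=L+2\sqrt{\xi(q^*)},\qquad\lambda_0=C_0+\frac{C_0}{q^*}+\frac{2C_1}{\sqrt{q^*}},\\
c_*=\min\Big\{\xi'(q^*),\frac\ve{2q^*}\Big\},\qquad b_*=\frac K{\sqrt{c_*}}\max_{[0,q^*]}|\omega|.
\end{gather*}
Let $\Omega\subset\R^{3K+3}$ be the compact convex set given by
\begin{gather*}
|m|\le\sqrt{q^*}+1,\qquad0\le q\le q^*,\qquad0\le\lambda\le\lambda_0,\\
\delta_k\ge0,\qquad\sum_{k<K}\delta_k\le\xi(q^*),\qquad c_*\le c_k\le\xi'(q^*)^2/c_*,\qquad|b_k|\le b_*.
\end{gather*}
For a point of $\Omega$, form the scalar process of Section 2.1 with $X_0=m$ and $H_K(t)=H^{m,q}(t)+\lambda t$. Put $\hat q_k=\min\{q_k,q^*\}$, with the same conventions at $k=-1$. Define $\tilde c_k$ by \eqref{ctilde} with $\hat q$ in place of $q$. Put
$$S=\sum_{k=0}^{K-1}\beta_k\big(\omega(\hat q_k)X_k-\omega(\hat q_{k-1})X_{k-1}\big)=\E S+\sum_{k=0}^{K-1}\tilde b_k\Delta_k,$$
where, with $\beta_K=0$,
$$\tilde b_k=\beta_{k+1}\,\omega(\hat q_{k+1})+\sum_{j=k+2}^{K-1}\beta_j\big(\omega(\hat q_j)-\omega(\hat q_{j-1})\big).$$
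Finally put
$$\chi=\frac{C_1}{\max\{C_1,\sqrt{\E S^2}\}},\qquad e=H_0(m)-\chi\,\E S.$$
Consider the map
\begin{gather*}
m\mapsto[m-e],\qquad q\mapsto\hat q_K,\qquad\lambda\mapsto[\lambda+q_K-q^*],\\
\delta_k\mapsto\xi(\hat q_k)-\xi(\hat q_{k-1}),\qquad b_k\mapsto\chi\tilde b_k,\\
c_k\mapsto\max\{c_*,\tilde c_k\}\quad(k\le K-2),\qquad c_{K-1}\mapsto\xi'(q^*).
\end{gather*}
The brackets denote projection onto the interval of the variable. We have $|\tilde b_k|\le b_*$. We also have $\tilde c_k\le\xi'(q^*)^2/c_*$, because $c_{k+1}\theta_{k+1}^2\le1/c_{k+1}$. So the map sends $\Omega$ into itself, and it is continuous by Lemma \ref{scalar}. By Brouwer's theorem it has a fixed point. We use that point from now on.

2) We show that the truncations of $q_k$, $m$ and $S$ are inactive. Formula \eqref{HK} becomes
\begin{equation}\label{HK2}
H_K(X_K)=e+\chi S+\sum_{k=0}^{K-1}\big(\sqrt{\delta_k}\,\eta_k+P_k\big).
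\end{equation}
The term $\chi S$ has $L^2$ norm at most $C_1$. By \eqref{var}, the sum has $L^2$ norm at most $2\sqrt{\xi(q^*)}\le C_1$. The equation $m=[m-e]$ implies $em\le0$. Since $\E X_K=m$, we get from \eqref{onesided} and \eqref{HK2} that
$$(\lambda-C_0)q_K-C_0\le\E\big[X_KH_K(X_K)\big]\le2C_1\sqrt{q_K}.$$
If $q_K>q^*$, then $\lambda=\lambda_0$, and this inequality contradicts the choice of $\lambda_0$. Thus $q_K\le q^*$.

It follows that $\hat q_k=q_k$ for all $k$, so $q=q_K$ and \eqref{match} holds. The equation for $\lambda$ gives $\lambda(q^*-q)=0$. Since $m^2=q_0\le q^*$, the number $m$ is interior to its interval, and hence $e=0$.

If $\delta_0=0$, then $X^K=0$, $g(0)=0$ and $H_K(0)=0$ by \eqref{HK2}, so the theorem holds. Let $\delta_0>0$. The last sum in \eqref{gK} has coordinates that are independent copies of $S$. Since $\tilde c_k\le c_k$, each of the first two sums has norm at most $\sqrt{\xi(q^*)}+o(1)$. The left side has norm at most $L$ w.h.p. Letting $n\to\infty$, we get $\sqrt{\E S^2}\le C_1$, that is, $\chi=1$.

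3) We estimate the residual. Apply \eqref{HK2} to each coordinate and subtract \eqref{gK}:
$$H_K(X^K)-g(X^K)=P^{K-1}-\sqrt{\delta_K}\,\eta^K+\sum_{k=0}^{K-2}\Big(1-\sqrt{\tilde c_k/c_k}\Big)P^k+o(1).$$
The terms on the right are asymptotically orthogonal. The squared norm therefore converges in probability to
\begin{equation}\label{limit}
c_{K-1}d_{K-1}+\delta_K+\sum_{k=0}^{K-2}\big(\sqrt{c_k}-\sqrt{\tilde c_k}\big)^2d_k\le2\xi'(q^*)\,d_{K-1}+c_*q^*.
\end{equation}
It remains to show that the last step is short. By convexity, $\xi'(q_{k+1})\ge\xi[q_k,q_{k+1}]$. Hence, by \eqref{ctilde}, \eqref{match} and \eqref{var},
$$c_kd_k^2\ge\tilde c_kd_k^2\ge c_{k+1}\theta_{k+1}^2\big(\xi[q_k,q_{k+1}]\,d_k\big)^2=c_{k+1}\theta_{k+1}^2\delta_{k+1}^2=c_{k+1}d_{k+1}^2.$$
So $\sqrt{c_k}\,d_k$ is nonincreasing in $k$. Using $c_kd_k\le\delta_k$ and the Cauchy--Schwarz inequality, we find
$$K\sqrt{\xi'(q^*)}\;d_{K-1}\le\sum_{k=0}^{K-1}\sqrt{c_k}\,d_k\le\sum_{k=0}^{K-1}\sqrt{\delta_kd_k}\le\sqrt{\xi(q^*)\,q^*}.$$
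Thus \eqref{limit} is at most $\frac2K\sqrt{q^*\xi(q^*)\xi'(q^*)}+\ve/2$. Also $m(X^K)=m+o(1)$ and $\|X^K\|^2=q+o(1)$.

4) We make Step 2 finite. Replace \eqref{sde} and \eqref{P} by their Euler approximations, with $w$ read from a finite table. The coefficients are bounded and Lipschitz. A fine enough grid and table, chosen independently of $n$, therefore make the $L^2$ errors in all $X_k$ and $P_k$ as small as we like. The Brownian motions are needed only at the grid times, so the procedure is now a $K$-step algorithm.

Step 3 still enforces \eqref{orth}. Hence $\eta^k$ and $\zeta^k$ are still exactly standard Gaussian, and \eqref{mean} still holds. By the law of large numbers, the computed vectors are w.h.p.\ as close as we like to the exact $X^k,P^k$ driven by the same Brownian motions. Gram--Schmidt orthogonalization is continuous at an orthogonal family of nonzero vectors, so \eqref{close} holds with an arbitrarily small extra error. The same is then true of \eqref{gK} and \eqref{limit}, since $H_K$ is Lipschitz and Lemma \ref{lip} applies to $g$. This proves the theorem.
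\end{proof}

\section{Homotopy algorithm for NCP}

\begin{defn}
The \emph{residual} of \eqref{mcp} at $x\in D^n$ is
$$r(x)=\min_{\nu\in N(x)}\|f(x)+\nu\|.$$
\end{defn}

Thus $x$ is an exact solution after $f$ is changed by a constant vector of norm $r(x)$. For the NCP \eqref{ncp}, we have $x=(x+\nu)_+$ for every $\nu\in N(x)$. So $r$ dominates the residual of the min-function:
\begin{equation}\label{minres}
\|\min\{x,f(x)\}\|=\|x-(x-f(x))_+\|\le r(x).
\end{equation}

\textbf{Assumption 2.} $D$ is a closed interval containing $0$, and
$$f(x)=a_1\big(m(x),\|x\|^2\big)\,\varphi(x)+a_0\big(m(x),\|x\|^2\big)\one-g(x).$$
The function $\varphi:D\to\R$ is uniformly continuous, and $a_0,a_1$ are continuous. None of $D,\varphi,a_0,a_1$ depends on $n$.

\medskip
\textbf{Assumption 3.} There are constants $0<R_0<R$ such that w.h.p.\ $x^Tf(x)\ge0$ for all $x\in D^n$ with $R_0\le\|x\|\le R$.

\begin{rem}\label{box}
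Assumption 3 is the boundary condition of \cite{JK} with $\tilde x=0$, required only on a shell. If $D$ is bounded, it holds vacuously whenever $R>R_0>\max_{t\in D}|t|$.
\end{rem}

Put $q^*=(R_0+R)^2/4$, and let $(m,q)$ range over the compact set of Theorem \ref{system}. Let $\Pi$ be the projection of $\R$ onto $D$. For $0<\mu\le1$ define
\begin{equation}\label{penalty}
h_\mu^{m,q}(t)=a_1(m,q)\,\varphi(\Pi t)+a_0(m,q)+\frac{t-\Pi t}\mu.
\end{equation}

\begin{lem}\label{smooth}
Under Assumption 2, for every $\mu\in(0,1]$ there is a family $H^{m,q}$ that satisfies the hypotheses of Theorem \ref{system} and $|H^{m,q}-h_\mu^{m,q}|\le\mu$. The constant $C_0$ does not depend on $\mu$.
\end{lem}
\begin{proof}
For fixed $\mu$, the functions \eqref{penalty} have a common modulus of continuity in $t$. Convolve them with a smooth probability density of small compact support. This changes them by at most $\mu$. The derivatives of the result are uniformly bounded, because the derivatives of the density have integral zero. Since $0\in D$, we have $t(t-\Pi t)\ge0$ and $|\Pi t|\le|t|$. A uniformly continuous function grows at most linearly, so \eqref{onesided} holds with $C_0$ independent of $\mu$.
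\end{proof}

\begin{thm}\label{main}
Suppose that Assumptions 1, 2 and 3 hold. Then for every $K\ge1$ there is a $K$-step algorithm whose output $x\in D^n$ satisfies w.h.p.
\begin{equation}\label{mainrate}
r(x)^2\le\frac{2R\sqrt{\xi(R^2)\,\xi'(R^2)}}K.
\end{equation}
\end{thm}
\begin{proof}
Apply Theorem \ref{system} with $\ve=\mu$ to the family of Lemma \ref{smooth}. We obtain numbers $m,q,\lambda$ and an output $X$. Return $x=\Pi X$, and put $\nu=(X-x)/\mu\in N(x)$. All estimates below hold w.h.p., with constants independent of $\mu$.

By \eqref{rate}, Lemma \ref{lip} and $\lambda\le\lambda_0$, the norm of $H^{m,q}(X)$ is bounded. So is the norm of $\varphi(x)$. By \eqref{penalty}, $\|\nu\|\le C$, and hence $\|X-x\|\le C\mu$. In particular $(m(x),\|x\|^2)$ is within $O(\mu)$ of $(m,q)$. The continuity of $a_0,a_1$ and Lemma \ref{lip} give
$$\big\|\big(f(x)+\nu+\lambda x\big)-\big(H^{m,q}(X)+\lambda X-g(X)\big)\big\|\le\tau(\mu),$$
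where $\tau(\mu)\to0$ as $\mu\to0$. Since $q^*<R^2$, it follows from \eqref{rate} that, for small enough $\mu$, the quantity $\|f(x)+\nu+\lambda x\|^2$ is at most the right side of \eqref{mainrate}.

If $\lambda=0$, we are done. If $\lambda>0$, then $q=q^*$, so $R_0\le\|x\|\le R$ for small $\mu$. Assumption 3 gives $\ip x{f(x)}\ge0$, and $\ip x\nu\ge0$ because $0\in D^n$. Therefore
$$r(x)^2\le\|f(x)+\nu\|^2\le\|f(x)+\nu+\lambda x\|^2,$$
which completes the proof.
\end{proof}

\begin{rem}
The bound \eqref{mainrate} depends on $\varphi,a_0,a_1$ and $\omega$ only through $R$. Oscillations of $\varphi$ enlarge the table, but they do not increase the number of evaluations.
\end{rem}

\section{Examples and comparison}

We verify the assumptions for three families. We then compare the algorithm with all methods that use only values of $f$.

\medskip
\textbf{Example 1.} Let $D=[-1,1]$ and $f(x)=\varphi(x)-g(x)$, with any continuous $\varphi$ and any field satisfying Assumption 1. By Remark \ref{box}, Theorem \ref{main} applies with every $R>1$. One may take $\varphi=0$, which gives a purely random problem on the cube.

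\medskip
\textbf{Example 2.} Let $D=[0,\infty)$ or $D=\R$, and let $\varphi$ be uniformly continuous with $t\varphi(t)\ge\alpha t^2-C$ for some $\alpha>0$. The two scalar test functions of \cite{JK} have these properties. Consider $F(x)=\varphi(x)-G(x)$, where $G$ has independent centered Gaussian components with the stationary covariance
$$\sigma^2\exp\Big(-\frac{\|x-y\|^2}{2\ell^2}\Big).$$
The amplitude $\sigma>0$ and the correlation length $\ell>0$ are arbitrary. The map $f(x)=e^{\|x\|^2/(2\ell^2)}F(x)$ satisfies Assumptions 1 and 2 with $\xi(t)=\sigma^2e^{t/\ell^2}$ and $\omega=0$. Its residual dominates that of $F$.

For $R\ge2$, consider the process $\sqrt n\,\ip u{G(x)}$ on $\|u\|\le1$, $\|x\|\le R$. Its variance is at most $\sigma^2$, and its covering numbers are at most $(CR/\ve)^{2n}$. As in Lemma \ref{lip}, w.h.p.\ $\|G(x)\|\le C\sqrt{\log R}$ on the ball, with $C$ independent of $R$. Assumption 3 follows with $R_0=R/2$ and $R$ large. So the mean square residual of $F$ is $O(1/K)$ w.h.p.

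\medskip
\textbf{Example 3.} Consider the LCP for the equilibria of a Lotka--Volterra system,
\begin{equation}\label{lv}
D=[0,\infty),\qquad f(x)=Mx-\one,\qquad M=I+\frac\kappa n\one\one^T-\sigma W.
\end{equation}
Here $\sigma>0$, $\kappa\ge0$, and $W$ is a centered Gaussian matrix with
$$n\,\E W_{ij}W_{kl}=1_{i=k,\,j=l}+\varrho\,1_{i=l,\,j=k},\qquad-1\le\varrho\le1.$$
Assumptions 1 and 2 hold with $\xi(t)=\sigma^2t$ and $\omega=\varrho\sigma^2$. If $\sigma\sqrt{2(1+\varrho)}>1$, the problem is w.h.p.\ not monotone, whatever $\kappa$ is.

We check Assumption 3 for $\kappa\ge3\sigma/m_0^2$, where $m_0=(6\sigma)^{-2}$. Let $Z$ be a standard Gaussian vector. On the sphere $\|x\|=1$, the increments of $\ip x{Wx}$ have variance at most that of the increments of $2\ip xZ$. For $x\ge0$ on this sphere, H\"older's inequality gives
$$\ip xZ\le m(x)^{1/2}\Big(\frac1n\sum_iZ_i^4\Big)^{1/4}.$$
By the Sudakov--Fernique inequality and Gaussian concentration \cite{V}, w.h.p.\ all such $x$ with $m(x)\le m_0$ satisfy $\sigma\ip x{Wx}\le3\sigma\sqrt{m_0}=1/2$. The same comparison gives $\ip x{Wx}\le3$ on the whole sphere, so $\sigma\ip x{Wx}\le\kappa\,m(x)^2$ when $m(x)>m_0$. Thus w.h.p.\ $\ip x{Mx}\ge\|x\|^2/2$ for all $x\ge0$, and Assumption 3 holds with $R_0=2$ and $R=3$. Theorem \ref{main} gives
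$$r(x)^2\le18\sigma^2/K\quad\text{w.h.p.},$$
after at most $K$ products with each of $M$ and $M^T$. For fixed $K$ the total cost is $O(n^2)$.

\medskip
The next theorem shows that the products with $M^T$ cannot be dropped. It applies to the projection and extragradient methods, among others. The threshold $\sqrt2$ is the onset of instability predicted in \cite{Bu}. The proof uses a scalar recursion of the kind found in \cite{Bo} and in the lower bounds of \cite{CMW}.

\begin{thm}\label{lower}
In \eqref{lv}, let $\varrho=0$, $\sigma>\sqrt2$ and $\kappa\ge0$. There are $c,\ve>0$ such that every randomized algorithm that sees $M$ only through at most $cn$ values of $f$, and returns a point $x\ge0$, has $r(x)>\ve$ w.h.p.
\end{thm}
\begin{proof}
Let $Z,Z'$ be independent standard normal variables. For $\alpha\in\R$ and $0\le p\le1$ put
$$\psi_\alpha(p)=\sigma^2\,\E\Big[\E\big[(\alpha+\sqrt p\,Z+\sqrt{1-p}\,Z')_+\,\big|\,Z\big]^2\Big].$$
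This function is jointly continuous. Its Hermite expansion shows that it is nondecreasing in $p$ and that $\psi_\alpha'(1)=\sigma^2\,\mathbb P(Z>-\alpha)$. The value $\psi_\alpha(1)$ increases strictly from $0$ to $\infty$ with $\alpha$, and $\psi_0(1)=\sigma^2/2>1$. So $\psi_{\alpha_*}(1)=1$ for a unique $\alpha_*$, which is negative. Gaussian integration by parts gives
$$\psi_\alpha(1)=\psi_\alpha'(1)+\sigma^2\alpha\,\E(\alpha+Z)_+.$$
Hence $\psi_{\alpha_*}'(1)>1$, and there is $p_*\in(0,1)$ with $\psi_{\alpha_*}(p_*)<p_*$.

Fix the algorithm's own randomness. Add its output to the list of queries and orthonormalize the list. We may then assume that it queries orthonormal vectors $u^1,\dots,u^T$, where $T=\lfloor cn\rfloor+1$, and returns a point of their span. The answers $\gamma^t=Wu^t$ are independent standard Gaussian vectors. The projector $Q_{t+1}$ onto the span of $u^1,\dots,u^{t+1}$ is determined by $\gamma^1,\dots,\gamma^t$. For $a\in\R^T$ with $\sum_ta_t^2=1$, put
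$$v(\alpha,a)=\sigma\Big(\alpha\one+\sum_{t=1}^Ta_t\gamma^t\Big)_+,\qquad p_t=a_1^2+\dots+a_t^2.$$
Fix $\tau>0$ and a bounded interval for $\alpha$. We claim that, if $c$ is small, then w.h.p.
\begin{equation}\label{unif}
\Big|\|v(\alpha,a)\|-\sqrt{\psi_\alpha(1)}\Big|\le\tau,\qquad\|Q_{t+1}v(\alpha,a)\|\le\sqrt{\psi_\alpha(p_t)}+\tau
\end{equation}
for all such $\alpha$, all $a$ and all $0\le t<T$.

First fix $\alpha,a,t$, and let $\bar v$ be the conditional mean of $v$ given $\gamma^1,\dots,\gamma^t$. Then $\E\|v\|^2=\psi_\alpha(1)$ and $\E\|\bar v\|^2=\psi_\alpha(p_t)$. Conditionally, the coordinates of $v-\bar v$ are independent and centered, with variance at most $\sigma^2$. So the conditional mean of $\|Q_{t+1}(v-\bar v)\|^2$ is at most $\sigma^2T/n$. Each of these three norms is a $\sigma n^{-1/2}$-Lipschitz function of standard Gaussian variables, the third one conditionally. For small $c$, Gaussian concentration gives \eqref{unif} with $\tau/2$ in place of $\tau$, except with probability $Ce^{-c'n}$, where $c'>0$ does not depend on $c$.

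Next, $W$ has operator norm at most $3$ w.h.p., and then $v$ is Lipschitz in $(\alpha,a)$. It suffices to check a net of at most $C_\tau^{T+1}$ pairs $(\alpha,a)$. A union bound proves the claim for small $c$.

Suppose now that $r(x)\le\ve\le1/2$. By \eqref{minres},
$$\big\|x-\big((1-\kappa\,m(x))\one+\sigma Wx\big)_+\big\|\le\ve.$$
This forces $\|x\|\ge r_0$, where $r_0=1/(2+2\kappa+6\sigma)$. Write $x=\|x\|\sum_ta_tu^t$ and put $\alpha=(1-\kappa\,m(x))/(\sigma\|x\|)$. Then
$$|\alpha|\le\frac{1/r_0+\kappa}\sigma,\qquad\Big\|\frac x{\|x\|}-v(\alpha,a)\Big\|\le\frac\ve{r_0}.$$
For small $\tau$ and $\ve$, the first inequality in \eqref{unif} makes $\alpha$ so close to $\alpha_*$ that
$$\sqrt{\psi_\alpha(p_*)}+\tau+\ve/r_0\le\sqrt{p_*}.$$
The second inequality gives $\sqrt{p_{t+1}}\le\sqrt{\psi_\alpha(p_t)}+\tau+\ve/r_0$. Starting from $p_0=0$, we get $p_t\le p_*$ for all $t$. This contradicts $p_T=1$.
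\end{proof}

\section{Conclusion}

For a coordinatewise map coupled by a Gaussian field with covariance \eqref{cov}, the boundary condition of homotopy theory yields an efficient approximate algorithm as well as the existence of a solution. A fixed number $K$ of evaluations gives mean square residual $O(1/K)$ with high probability, without monotonicity. In the Lotka--Volterra problem with independent interactions of strength above $\sqrt2$, no method based on function values alone can do the same.

The result has limits. It concerns approximate solutions in mean square, with $K$ fixed as $n\to\infty$. The table comes from a fixed point in dimension $3K+3$, and we have not bounded its size or the cost of computing it. We have made no numerical experiments. Two questions remain open: whether exact solutions can be found in polynomial time, and whether the coordinatewise map can be replaced by an arbitrary monotone map.

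\end{document}
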